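# Generalization Bounds for Multi-distance Support Matrix Machines: A Counterexample and a Short Proof of the Correct Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ye and Han (2018) bounds the generalization gap of the multi-distance support matrix machine (MDSMM) using the largest row and column norms of the data, with no dependence on the size of the matrices. We show that this theorem is false as stated: for the hinge loss and a suitable distribution, it fails on every training sample. Under the same hypotheses we prove a corrected bound, which contains two logarithmic factors. The proof consists of two short lemmas and quotes only McDiarmid's inequality. The corrected complexity term is optimal up to an absolute constant. The same method gives the original inequality, with its original constants, when either the regression matrix or the weight vector is fixed in advance.

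**Keywords:** Multi-distance support matrix machine · Generalization bounds · Rademacher complexity · Maximal inequality

## 1 Introduction

Classifiers for matrix data try to exploit the arrangement of features in rows and columns, which an ordinary support vector machine (SVM) ignores. Ye and Han (2018) proposed the MDSMM for this purpose. It takes the inner product of each row and each column of the input with the corresponding part of a regression matrix, and combines these numbers through a weight vector. Both the matrix and the weights are learned. Their main result, Theorem 1 of that paper, is a generalization bound for i.i.d. samples that is uniform in both parameters and free of the dimension.

Related classes are known to pay a logarithmic price for choosing among groups of features. Cortes et al. (2010) proved such a bound for kernel learning by expanding high moments of Rademacher sums. Maurer and Pontil (2012) treated structured sparsity by integrating tail bounds, and replaced the number of groups with an effective number. For $\ell_1$-constrained predictors the logarithm cannot be removed (Awasthi et al. 2020; see also Dümbgen et al. 2010, Example 1.2).

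We observe that the MDSMM can select a single entry of a diagonal input, so it meets the same obstruction. **The theorem of Ye and Han is therefore false, and no proof of it at its stated strength is possible.** We prove instead a statement with the same hypotheses and the same uniformity, whose complexity term has the best possible order.

The proof is short. One replacement inequality does the work of both the symmetrization lemma and the contraction lemma, which the original argument quotes. One convex function then controls the longest row and column of a Rademacher sum, without moment expansions or tail integrals.

Sect. 2 describes the model, the claimed bound and the earlier techniques that we use. Sect. 3 gives the counterexample and the upper and lower bounds, and Sect. 4 concludes. The main theorem is proved in Appendix A, which needs nothing from Sect. 3 beyond the statement.

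## 2 Description

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\circ$ for the entrywise product. The rows and columns of $\mathbf A\in\mathbb R^{m\times n}$ are $\mathbf A(i,:)$ and $\mathbf A(:,j)$. As in Ye and Han (2018, Sect. 2.1), $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the induced matrix norms, so that
$$\|\mathbf A\circ\mathbf A\|_1=\max_j\|\mathbf A(:,j)\|^2,\qquad \|\mathbf A\circ\mathbf A\|_\infty=\max_i\|\mathbf A(i,:)\|^2 .$$
Standard basis vectors are denoted by $\mathbf e_j$. The symbols $\sigma,\sigma_k,\varepsilon_j$ stand for uniform random signs, independent of each other and of all previously introduced variables.

### 2.2 Problem Formulation and Related Works

For $\mathbf X,\mathbf Z\in\mathbb R^{m\times n}$, the multi-distance $\mathbf d_2(\mathbf X,\mathbf Z)\in\mathbb R^{m+n}$ lists the $m$ numbers $\langle\mathbf X(i,:),\mathbf Z(i,:)\rangle$ followed by the $n$ numbers $\langle\mathbf X(:,j),\mathbf Z(:,j)\rangle$. A hypothesis $h=(\mathbf w,\mathbf Z)$ acts as the linear function
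$$h(\mathbf X)=\mathbf w^{\intercal}\mathbf d_2(\mathbf X,\mathbf Z)=\langle\mathbf G(\mathbf w)\circ\mathbf Z,\mathbf X\rangle,\qquad \mathbf G(\mathbf w)=[w_i+w_{m+j}]_{m\times n}.$$
The hypothesis class is $\mathcal H_p=\{(\mathbf w,\mathbf Z):\|\mathbf w\|\le B,\ \|\mathbf Z\|\le D\}$. The Cauchy–Schwarz inequality, applied to each row and each column, gives for every matrix $\mathbf A$
$$\|\mathbf d_2(\mathbf A,\mathbf Z)\|^2\le\big(\|\mathbf A\circ\mathbf A\|_1+\|\mathbf A\circ\mathbf A\|_\infty\big)\|\mathbf Z\|^2. \tag{1}$$

Let $\mathcal S=(z_1,\dots,z_N)$, with $z_k=(\mathbf X_k,y_k)$, be an i.i.d. sample from a distribution $\mathcal D$ on $\mathbb R^{m\times n}\times\{\pm1\}$. For a loss $\ell(h,(\mathbf X,y))=\Phi(h(\mathbf X),y)$, put
$$L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad L_{\mathcal S}(h)=\frac1N\sum_{k=1}^N\ell(h,z_k),\qquad \Delta(\mathcal H)=\sup_{h\in\mathcal H}\big(L_{\mathcal D}(h)-L_{\mathcal S}(h)\big).$$
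The hypotheses of Ye and Han are the following, with all constants positive.

- **(A1)** Almost surely, $\|\mathbf X\circ\mathbf X\|_1\le R_1$ and $\|\mathbf X\circ\mathbf X\|_\infty\le R_2$.
- **(A2)** Each $\Phi(\cdot,y)$ is $\rho$-Lipschitz, and $|\Phi(a,y)|\le c$ whenever $|a|\le BD\sqrt{R_1+R_2}$.

By (1), they imply $|\ell(h,z)|\le c$ for $h\in\mathcal H_p$ and $z$ in the support of $\mathcal D$. Theorem 1 of Ye and Han asserts that for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\Delta(\mathcal H_p)\le\frac{2\rho BD\sqrt{R_1+R_2}}{\sqrt N}+c\sqrt{\frac{2\ln(2/\delta)}{N}}. \tag{2}$$
The error lies in the last lemma of their appendix. Its proof fixes $\mathbf Z$ before averaging over the Rademacher signs, although the maximizing $\mathbf Z$ depends on those signs.

We know of no earlier correction. A bound of the right order could be assembled from (1), symmetrization and contraction (Shalev-Shwartz and Ben-David 2014, Chap. 26), and the main estimate of Maurer and Pontil (2012). Our more direct argument also rests on known ideas.

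The conclusion of Lemma 1 below is classical. Its proof combines the term-by-term proof of contraction (Meir and Zhang 2003; Maurer 2016) with an exchange of independent examples familiar from stability theory (Bousquet and Elisseeff 2002).

Lemma 2 extends to vector-valued coordinates the proof of Lemma 3.4 of Dümbgen et al. (2010), which uses the convexity of $\cosh\sqrt t$. Hyperbolic cosines of norms appear in Pinelis (1994). Subtracting the constant term to obtain an effective dimension is a device known from matrix concentration (Minsker 2017).

## 3 Generalization Bounds

### 3.1 A Counterexample for I.I.D. Processes

**Proposition 1.** *Let $\Phi(a,y)=\max\{0,1-ya\}$, $R_1=R_2=D=\rho=1$, $B=1/\sqrt2$ and $c=2$. For every $N$ there is a distribution on square matrices and labels such that (A1) and (A2) hold and $\Delta(\mathcal H_p)\ge1$ with probability one.*

*Proof.* Let $m=n=\binom{2N}{N}$, and let $J_1,\dots,J_n$ be the $N$-element subsets of $\{1,\dots,2N\}$. Draw $u\in\{1,\dots,2N\}$ and $y\in\{\pm1\}$ uniformly and independently. Let $\mathbf X$ be diagonal, with $x_{jj}=y$ if $u\in J_j$ and $x_{jj}=-y$ otherwise. Then $\mathbf X\circ\mathbf X$ is the identity and $BD\sqrt{R_1+R_2}=1$, so (A1) and (A2) hold.

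The hypothesis
$$h_j=\big(\tfrac12(\mathbf e_j+\mathbf e_{n+j}),\ \mathbf e_j\mathbf e_j^{\intercal}\big)\in\mathcal H_p$$
satisfies $h_j(\mathbf X)=x_{jj}$. Its loss is $0$ if $u\in J_j$ and $2$ otherwise, so $L_{\mathcal D}(h_j)=1$. Whatever values $u_1,\dots,u_N$ are sampled, some $J_j$ contains all of them. For that $j$ we have $L_{\mathcal S}(h_j)=0$. ∎

In this example the right side of (2) is $\big(2+2\sqrt{2\ln(2/\delta)}\big)/\sqrt N$. It tends to zero, and it is already below $0.93$ for $N=64$ and $\delta=0.05$. Thus (2) fails with probability one, and no increase of its absolute constants can repair it. An i.i.d. process is stationary with vanishing $\beta$-mixing coefficients, so the example also refutes Theorem 2 of Ye and Han (take blocks of size one and $N$ large and even).

**Remark 1.** The dimension need not grow with $N$. Keep $B,D,R_1,R_2,\rho$ as above, and take $n=4000$, $\mathbf X=y\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n)$, $\Phi(a,y)=-ya$, $c=1$ and $\delta=1/2$. Let $T_j$ be the sum of the $N$ sampled values of $\varepsilon_j$. The predictors $\pm h_j$ violate (2) as soon as some $|T_j|$ exceeds $3.67\sqrt N$. A standard normal variable exceeds $3.67$ in absolute value with probability greater than $2\cdot10^{-4}$. By the central limit theorem, (2) fails with probability greater than $1-e^{-0.8}>1/2$ for all large $N$.

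### 3.2 Generalization Bounds for I.I.D. Processes

For $K\ge1$, let
$$\varphi(K)=\min\{K,\ 2\ln(2K)\}.$$
Our main result is the following.

**Theorem 1.** *Assume (A1) and (A2). Let $K_1,K_2\ge1$ be any numbers such that $\|\mathbf X\|^2\le\min\{K_1R_1,K_2R_2\}$ almost surely. The choice $K_1=n$, $K_2=m$ is always allowed. Put*
$$\Lambda=R_1\varphi(K_1)+R_2\varphi(K_2).$$
*Then $\mathbb E\,\Delta(\mathcal H_p)\le2\rho BD\sqrt{\Lambda/N}$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\forall\,h\in\mathcal H_p,\qquad L_{\mathcal D}(h)\le L_{\mathcal S}(h)+\frac{2\rho BD\sqrt{\Lambda}}{\sqrt N}+c\sqrt{\frac{2\ln(1/\delta)}{N}}. \tag{3}$$

*Proof.* The proof is given in Appendix A. ∎

In particular, under (A1) and (A2) alone, (2) becomes true once $R_1+R_2$ is replaced by $2R_1\ln(2n)+2R_2\ln(2m)$.

The comparison with the SVM changes accordingly. Suppose that $\|\mathbf X\|\le R$ and, without loss of generality, that $R_1,R_2\le R^2$. For linear predictors with $\|\mathbf W\|\le B'$, the standard bound on the gap is
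$$\frac{2\rho B'R}{\sqrt N}+c'\sqrt{\frac{2\ln(2/\delta)}{N}},\qquad c'=\max_{y,\ |a|\le B'R}|\Phi(a,y)| \tag{4}$$
(Shalev-Shwartz and Ben-David 2014, Theorem 26.12).

**Corollary 1.** *Take $K_i=R^2/R_i$ and the least $c$ allowed in (A2). If $BD\sqrt\Lambda<B'R$, the bound on the gap in (3) is smaller than (4). This holds in particular if $\max\{K_1,K_2\}\ge5$ and $B'=\sqrt2BD$, a radius for which the SVM class contains every MDSMM predictor.*

*Proof.* Since $\Lambda\ge R_1+R_2$, the hypothesis gives $c\le c'$, and the first claim follows. Next, $\varphi(K)\le K$ with strict inequality for $K\ge5$, so $\Lambda<2R^2$ in the stated case. Finally, $|w_i+w_{m+j}|\le\sqrt2B$ gives $\|\mathbf G(\mathbf w)\circ\mathbf Z\|\le\sqrt2BD$. ∎

### 3.3 Generalization Bounds with One Parameter Fixed

The logarithms are needed only when both parameters are learned from the same sample.

**Theorem 2.** *Assume (A1) and (A2). Let $\mathcal H\subseteq\mathcal H_p$ be obtained by fixing either $\mathbf Z$ or $\mathbf w$ independently of the sample. Then (2) holds for $\Delta(\mathcal H)$ with probability at least $1-\delta$.*

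*Proof.* Write $h(\mathbf X)=\langle\mathbf v,\mathbf f(\mathbf X)\rangle$, where $\|\mathbf v\|\le1$ and $\mathbf f$ is a fixed map. For fixed $\mathbf Z$, take $\mathbf f(\mathbf X)=B\,\mathbf d_2(\mathbf X,\mathbf Z)$. For fixed $\mathbf w$, take $\mathbf f(\mathbf X)=D\,\mathbf G(\mathbf w)\circ\mathbf X$. In both cases (1) gives $\|\mathbf f(\mathbf X)\|=\sup_{h\in\mathcal H}h(\mathbf X)\le BD\sqrt{R_1+R_2}$. By Lemma 1 of Appendix A,
$$N\,\mathbb E\,\Delta(\mathcal H)\le2\rho\,\mathbb E\Big\|\sum_k\sigma_k\mathbf f(\mathbf X_k)\Big\|\le2\rho\Big(\sum_k\mathbb E\|\mathbf f(\mathbf X_k)\|^2\Big)^{1/2}\le2\rho BD\sqrt{N(R_1+R_2)}.$$
McDiarmid's inequality completes the proof, as at the end of Appendix A. ∎

### 3.4 Lower Bounds

We now show that $\Lambda$ has the right order for all matrix shapes and norm constraints. Given (A1) and $\|\mathbf X\|\le R$, we may assume that
$$\max\{R_1,R_2\}\le R^2\le\min\{nR_1,mR_2\}. \tag{5}$$
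Indeed, replacing $R^2$ by $\min\{R^2,nR_1,mR_2\}$, and then each $R_i$ by $\min\{R_i,R^2\}$, does not change the set of admissible matrices.

**Theorem 3.** *Let $m,n,R_1,R_2,R$ satisfy (5), put $K_i=R^2/R_i$, and let $N\ge\log_2(2\max\{K_1,K_2\})$. For the loss $\Phi(a,y)=-\rho ya$, there is a distribution satisfying (A1) and $\|\mathbf X\|\le R$ such that*
$$\mathbb E\,\Delta(\mathcal H_p)\ge\frac{\rho BD}{12}\sqrt{\frac\Lambda N}.$$

*Proof.* Transposing if necessary, assume that $R_1\varphi(K_1)\ge\Lambda/2$. Put $t=\lfloor\log_2(2K_1)\rfloor$ and $q=2^{t-1}$. Then $1\le t\le N$ and $q\le K_1\le n$. Also $t\ge\frac12\log_2(2K_1)\ge\varphi(K_1)/4$, so $R_1t\ge\Lambda/8$.

Let $\mathbf u=m^{-1/2}(1,\dots,1)^{\intercal}$ and let $y$ be a uniform sign. Set $\mathbf X(:,j)=y\varepsilon_j\sqrt{R_1}\,\mathbf u$ for $j\le q$, and let the other columns vanish. The squared column norms are at most $R_1$, the squared row norms equal $qR_1/m\le R_2$, and $\|\mathbf X\|^2=qR_1\le R^2$.

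For $j\le q$, the hypotheses $(\pm B\mathbf e_{m+j},D\mathbf u\mathbf e_j^{\intercal})$ have loss $\mp\rho BD\sqrt{R_1}\,\varepsilon_j$, which has mean zero. Hence
$$\Delta(\mathcal H_p)\ge\frac{\rho BD\sqrt{R_1}}{N}\max_{j\le q}|T_j|, \tag{6}$$
where $T_1,\dots,T_q$ are independent sums of $N$ uniform signs.

Split each $T_j$ into $t$ blocks of length at least $\lfloor N/t\rfloor\ge N/(2t)$. A block sum $Y$ of length $b$ has $\mathbb EY^2=b$ and $\mathbb EY^4\le3b^2$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{\frac{N}{6t}}.$$

Give each vanishing block sum a sign by an independent fair coin. The signs of the block sums are then independent, uniform, and independent of the absolute values. For a given $j$, all $t$ signs agree with probability $1/q$. So with probability at least $1-1/e$ they agree for some $j$. The first such $j$ depends only on the signs, and for it $|T_j|$ is the sum of the $t$ absolute values. Therefore
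$$\mathbb E\max_{j\le q}|T_j|\ge(1-1/e)\,t\sqrt{\frac{N}{6t}}\ge\frac{\sqrt{Nt}}4 .$$
Insert this into (6), and use $R_1t\ge\Lambda/8$ and $4\sqrt8<12$. ∎

## 4 Concluding Remarks

Row and column norms alone do not control the uniform generalization gap of the MDSMM, because learning $\mathbf w$ and $\mathbf Z$ together allows the classifier to select a row or column after seeing the data. Theorem 1 accounts for this selection, and Theorem 3 shows that its bound on the expected gap is optimal within a factor of $24$. We have not determined the best constant. These are worst-case statements, and they do not bear on the experiments reported by Ye and Han.

## Appendix

### A Proof of Theorem 1

Put $\mathbf M=\sum_{k=1}^N\sigma_k\mathbf X_k$. The first lemma reduces the generalization gap to this one matrix.

**Lemma 1.** *Under (A1) and (A2), every nonempty $\mathcal H\subseteq\mathcal H_p$ satisfies*
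$$N\,\mathbb E\,\Delta(\mathcal H)\le2\rho\,\mathbb E\sup_{h\in\mathcal H}h(\mathbf M).$$

*Proof.* The quantities under both suprema are bounded and continuous in $h$. By exhausting a countable dense subset, we may assume that $\mathcal H$ is finite. We claim that for every $F:\mathcal H\to\mathbb R$ and for $z=(\mathbf X,y)\sim\mathcal D$,
$$\mathbb E\max_h\big[F(h)+L_{\mathcal D}(h)-\ell(h,z)\big]\le\mathbb E\max_h\big[F(h)+2\rho\sigma h(\mathbf X)\big]. \tag{7}$$

Let $g=g(z)$ be the first maximizer on the left, in a fixed ordering of $\mathcal H$. Let $g'$ be a copy of $g$ independent of $z$. Then $\mathbb EF(g)=\mathbb EF(g')$ and $\mathbb EL_{\mathcal D}(g)=\mathbb E\,\ell(g',z)$. So the left side of (7) equals
$$\mathbb E\Big[\frac{F(g)+F(g')}2+\ell(g',z)-\ell(g,z)\Big]\le\mathbb E\Big[\frac{F(g)+F(g')}2+\rho\,|g'(\mathbf X)-g(\mathbf X)|\Big].$$
On the right side of (7), choose for $\sigma=1$ whichever of $g,g'$ is larger at $\mathbf X$, and for $\sigma=-1$ choose the other. Averaging over $\sigma$ gives exactly the last bracket. This proves (7).

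Now start from $N\Delta(\mathcal H)=\max_h\sum_k[L_{\mathcal D}(h)-\ell(h,z_k)]$. For $k=1,\dots,N$ in turn, replace the $k$th summand by $2\rho\sigma_kh(\mathbf X_k)$. No replacement decreases the expectation: condition on all variables with index other than $k$, and apply (7) with $F$ equal to the sum of the other terms. By linearity, the final expression is $2\rho\max_hh(\mathbf M)$. ∎

The second lemma bounds the longest column of $\mathbf M$.

**Lemma 2.** *Let $r>0$ and $K\ge1$. If $\mathbf X_1,\dots,\mathbf X_N$ are fixed matrices with $\|\mathbf X_k\circ\mathbf X_k\|_1\le r$ and $\|\mathbf X_k\|^2\le Kr$, then*
$$Q:=\mathbb E\max_j\|\mathbf M(:,j)\|^2\le Nr\,\varphi(K).$$

*Proof.* First, $Q\le\mathbb E\|\mathbf M\|^2=\sum_k\|\mathbf X_k\|^2\le NrK$.

For the logarithmic bound, put $\lambda=\sqrt{2\ln(2K)/(Nr)}$ and $\psi(t)=\cosh(\lambda\sqrt t)$. The power series of $\psi$ has nonnegative coefficients, so $\psi$ is convex on $[0,\infty)$. For vectors $\mathbf s$ and $\mathbf x$, the two numbers $\|\mathbf s\pm\mathbf x\|^2$ lie between the two numbers $(\|\mathbf s\|\pm\|\mathbf x\|)^2$ and have the same mean. Hence
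$$\mathbb E\cosh(\lambda\|\mathbf s+\sigma\mathbf x\|)\le\mathbb E\cosh(\lambda\|\mathbf s\|+\sigma\lambda\|\mathbf x\|)=\cosh(\lambda\|\mathbf s\|)\cosh(\lambda\|\mathbf x\|).$$

Let $\theta_j=\frac1{Nr}\sum_k\|\mathbf X_k(:,j)\|^2$, so that $0\le\theta_j\le1$ and $\sum_j\theta_j\le K$. Iterate the last inequality, then use $\cosh a\le e^{a^2/2}$ and the convexity of $\theta\mapsto(2K)^\theta$:
$$\mathbb E\,\psi(\|\mathbf M(:,j)\|^2)\le\prod_k\cosh(\lambda\|\mathbf X_k(:,j)\|)\le(2K)^{\theta_j}\le1+(2K-1)\theta_j .$$
Since $\psi-1\ge0$, Jensen's inequality gives
$$\psi(Q)\le1+\sum_j\mathbb E\big[\psi(\|\mathbf M(:,j)\|^2)-1\big]\le1+(2K-1)K\le2K^2 .$$
As $\cosh a\ge e^a/2$, we get $\lambda\sqrt Q\le2\ln(2K)$, that is, $Q\le2Nr\ln(2K)$. ∎

We can now prove Theorem 1. Apply Lemma 1, then (1) with $\mathbf A=\mathbf M$, then Jensen's inequality:
$$\mathbb E\,\Delta(\mathcal H_p)\le\frac{2\rho BD}{N}\sqrt{\mathbb E\|\mathbf M\circ\mathbf M\|_1+\mathbb E\|\mathbf M\circ\mathbf M\|_\infty}\le2\rho BD\sqrt{\frac\Lambda N}.$$
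The last step is Lemma 2, applied conditionally on the sample to the matrices $\mathbf X_k$ and to their transposes.

McDiarmid's (1989) inequality states that if a function $f$ of $N$ independent variables changes by at most $b$ when any one of them is changed, then $\Pr\{f>\mathbb Ef+s\}\le\exp(-2s^2/(Nb^2))$ for all $s>0$. Since $|\ell|\le c$, it applies to $f=\Delta(\mathcal H_p)$ with $b=2c/N$. Taking $s=c\sqrt{2\ln(1/\delta)/N}$ gives (3). ∎
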